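# Quantile Discriminant Analysis for Imbalanced Symmetric Log-Concave Classes: The Exponent 7/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear classifiers are standard when features are many and one class is rare, but guarantees of optimal error usually rest on normality or on a correctly specified regression model. We assume instead that the two classes have unknown, centrally symmetric log-concave densities on $\mathbb R^p$, with well-conditioned covariances and a bounded mean difference. The benchmark is the best $s$-sparse linear rule whose two error rates lie in a fixed compact subinterval of $(0,1/2)$. For $\varepsilon\ge1/p$, we give a polynomial-time method that comes within $\varepsilon$ of this benchmark in cost-weighted risk from $O(s\log p/\varepsilon^{7/3})$ observations per class. If the classes differ only by a shift, just $O(s\log p/\varepsilon^{2})$ of the observations need to come from the minority class. In the range $\varepsilon^{-7/3}\le s\le p^{1/3}$, this minority sample size is optimal up to a factor $\log(1/\varepsilon)$. In the same range, statistical query algorithms and low-degree tests need the exponent $7/3$ in the total sample size, whereas exhaustive search needs only the exponent $2$. Within these models of computation, surplus majority data are therefore what makes the near-minimax rate attainable. The exponent comes from a sharp quantitative form of the Meyer–Reisner theorem on the convexity of quantiles.

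## 1 Introduction

Many problems in genomics, diagnostics and fraud screening combine two difficulties: the number $p$ of features exceeds the sample size, and the class of interest is rare. A linear rule with a small number $s$ of nonzero coefficients is then the natural choice. Two questions arise. How many observations of each class does an efficient algorithm need to find a nearly optimal rule? Is the surplus of the majority class of any use?

Answers to the first question fall into three groups. The first assumes normal classes. The optimal direction then solves a least squares problem (Mai et al., 2012), and the minimax excess risk $s\log p/n$ is attained in polynomial time (Cai and Zhang, 2019).

The second group minimizes a weighted convex loss. In QuanDA, Tang et al. (2025) observe that the cost-sensitive Bayes rule is a conditional quantile of the label, and they fit a penalized quantile regression to jittered labels. Their theorem bounds the estimation error when the conditional quantiles of the jittered label are exactly linear. Without such a model, a convex loss can select the wrong direction even for log-concave classes (Proposition 2.1).

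The third group allows arbitrary labels and restricts the pooled feature distribution. If it is log-concave, the error of the best halfspace can be matched up to a constant factor (Awasthi et al., 2017; Zheng, 2026). Matching it up to an additive $\varepsilon$ has statistical query complexity $p^{\Omega(1/\varepsilon^2)}$ even for normal features (Diakonikolas et al., 2021).

On the second question, statistical theory points to a negative answer. Error bounds are governed by the minority sample size $n_1$ (Aghbalou et al., 2024), and discarding most of the $n_0$ majority observations can be minimax optimal (Chatterji et al., 2023). These results do not consider computation.

In this paper we take quantiles of the projected features rather than of the label. We assume that each class is centrally symmetric and log-concave, with a well-conditioned covariance matrix and a bounded mean difference. We compete with all $s$-sparse linear rules whose error rates lie in a fixed compact subinterval of $(0,1/2)$. The Bayes rule need not be linear. The following sample sizes suffice, up to constants, for excess risk $\varepsilon\ge1/p$.

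| Method | Class shapes | $n_1$ | $n_0$ |
|---|---|---|---|
| Exhaustive search | arbitrary | $s\log p/\varepsilon^2$ | $s\log p/\varepsilon^2$ |
| Algorithm 1, polynomial time | equal | $s\log p/\varepsilon^2$ | $s\log p/\varepsilon^{7/3}$ |
| Algorithm 1, polynomial time | possibly different | $s\log p/\varepsilon^{7/3}$ | $s\log p/\varepsilon^{7/3}$ |

Three features of these results deserve mention. First, we know of no earlier polynomial-time guarantee of this kind for these classes with a sample size logarithmic in $p$. Second, for $\varepsilon^{-7/3}\le s\le p^{1/3}$, neither statistical query algorithms nor low-degree tests can lower the exponent $7/3$. In that sense, with equal shapes, an imbalance ratio of about $\varepsilon^{-1/3}$ is what an efficient method needs to use the minority sample fully. That extra data can replace computation is known in other problems (Berthet and Rigollet, 2013; Daniely et al., 2013). Third, the proof rests on a new geometric inequality: the curvature of a directional quantile is at least a constant times the cube of the slope of the projected density.

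Section 2 develops the method, Section 3 states the theorems, and Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Background and motivation

We observe $n_y$ independent copies of $X^y=\mu_y+\xi^y\in\mathbb R^p$ for $y=0,1$, where $p\ge2$ and class 1 is the minority. Each $\xi^y$ has an even density. Write $\delta=\mu_1-\mu_0$, let $\|\cdot\|$ be the Euclidean norm, and let $e_1$ be the first basis vector.

#### 2.1.1 Review of the weighted risk

A classifier $\phi$ has error rates $\alpha_0(\phi)=P(\phi(X^0)=1)$ and $\alpha_1(\phi)=P(\phi(X^1)=0)$. For a given $\omega\in[0,1]$, its risk is
$$R(\phi)=(1-\omega)\alpha_0(\phi)+\omega\alpha_1(\phi).$$
Every choice of priors and costs gives a multiple of such a risk. The default weights of Tang et al. (2025) give the balanced risk, $\omega=1/2$.

For $\gamma\in(0,1/4)$, let $R^\star$ be the infimum of $R$ over the rules $\mathbb I(w^\top x>b)$ that have at most $s$ nonzero coefficients and both error rates in $[\gamma,1/2-\gamma]$. For the balanced risk and equal log-concave shapes, the midpoint threshold is optimal and equalizes the two errors. In that case $R^\star$ is the risk of the best $s$-sparse rule whenever that risk lies in this interval.

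The unpenalized population criteria of QuanDA, least squares, weighted logistic regression and the weighted SVM all have the form
$$\mathbb E\,\ell_0(a+w^\top X^0)+\mathbb E\,\ell_1(a+w^\top X^1),\tag{1}$$
with $\ell_0,\ell_1$ convex and of at most polynomial growth.

**Proposition 2.1.** *Let $p=2$ and $\mu_1=-\mu_0=e_1$. Suppose that a score $a+bx_1$ with $b>0$ minimizes (1) when $\xi^0,\xi^1$ are standard normal. Then there is a common even log-concave law for $\xi^0,\xi^1$ under which this score still minimizes (1), but some linear rule has strictly smaller balanced risk than the best threshold on this score.*

#### 2.1.2 From error rates to quantiles

Let $Q^y_\tau(w)$ be the $\tau$-quantile of $w^\top\xi^y$. A direction $w\ne0$ admits a threshold with error rates at most $1-\tau_0$ and $1-\tau_1$ exactly when
$$N(w):=Q^0_{\tau_0}(w)+Q^1_{\tau_1}(w)\le\delta^\top w.$$
For normal classes this is the formulation of Anderson and Bahadur (1962).

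For an even log-concave law and $\tau\ge1/2$, the function $Q_\tau$ is convex. This theorem goes back to Meyer and Reisner (1991) and, independently, K. Ball; see Bobkov (2010) for measures and Nagy et al. (2019) for a survey. Lagoa et al. (2005) used it for chance constraints. We fix the scale of $w$ by minimizing the convex function
$$\Phi(w)=N(w)-\delta^\top w+(\delta^\top w-1)^2.\tag{2}$$

The gradient of $Q_\tau$ is a mean conditional on a hyperplane, so it must be smoothed before it can be estimated. Let $\Phi_h$ be (2) with each quantile replaced by its average over the levels $[\tau_y-h,\tau_y+h]$. Only a fraction of order $h$ of the sample is informative about $\nabla\Phi_h$, which multiplies the sample size by $1/h$. The bias $\Phi_h-\Phi$ can be of order $h^2$. This suggests $h\approx\varepsilon^{1/2}$ and a sample exponent of $5/2$.

We do better because a large bias forces a large curvature. With $h\approx\varepsilon^{1/3}$, a near-minimizer of $\Phi_h$ is either already good for $\Phi$ or close to the benchmark. In the second case the search region shrinks, which pays for a narrower window.

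### 2.2 Discriminant analysis with shrinking quantile windows

Given $w$ and a batch of $m$ observations from one class, list them as $X_{[1]},\dots,X_{[m]}$ in increasing order of $w^\top X$, breaking ties by index. For integers $m\tau$ and $k$, put
$$\hat g_{\tau,k}(w)=\frac1{2k}\sum_{i=m\tau-k+1}^{m\tau+k}X_{[i]}-\frac1m\sum_{i=1}^mX_{[i]}.\tag{3}$$
The constants $C_1,\dots,C_4$ below are large and depend only on $\gamma$ and on the constant $\kappa$ of Section 3.

**Algorithm 1.**

1. Let $m=64^J$ be the smallest power of 64 with $m\ge C_1/\varepsilon$. Let $\hat\delta$ be the difference of the class means, computed from $\lceil C_4sm^2\log p\rceil$ observations of each class. Hold out as many again for validation.
2. For each pair $\tau_0,\tau_1$ of multiples of $1/m$ in $[1/2+\gamma-1/m,\,1-\gamma]$, start from $z=0$ and run stages $j=0,\dots,J$. Different pairs share the remaining data. Stage $j$ is as follows.
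   - Set $k=2^{-j}m^{2/3}$, $h=k/m$, $B=C_28^{-j}\sqrt s$, $\lambda=h/(C_3B)$ and $T=\lceil C_4B^2m\log p/h\rceil$. Set $\theta=0\in\mathbb R^p$ and $w_1=z$.
   - For $t=1,\dots,T$, evaluate (3) on an unused batch from each class and update
   $$\theta\leftarrow\theta-\lambda\big[\hat g^0_{\tau_0,k}(w_t)+\hat g^1_{\tau_1,k}(w_t)+(2\hat\delta^\top w_t-3)\hat\delta\big],\qquad w_{t+1}=z+B\,\frac{(\sinh\theta_i)_{i\le p}}{\sum_i\cosh\theta_i}.$$
   - Record $\bar w=T^{-1}\sum_{t=1}^Tw_{t+1}$. Reset $z$ to $\bar w$ with all but its $s$ largest entries in absolute value set to zero.
3. Return the recorded direction and the threshold with the smallest validation risk.

**Remark 1.** When the classes are known to have the same shape, both batches in Step 2 are taken from the majority class. Apart from validation, the minority sample then enters only through its mean, as it does in infinitely imbalanced logistic regression (Owen, 2007).

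**Remark 2.** The inner loop is the exponentiated gradient method (Kivinen and Warmuth, 1997), analyzed as in smooth stochastic optimization (Lan, 2012). Restarting on shrinking $\ell_1$ balls follows Agarwal et al. (2012). They assume a form of strong convexity, which can fail here.

## 3 Theoretical Studies

We use the following conditions.

- **(C1)** $\xi^0$ and $\xi^1$ have even log-concave densities.
- **(C2)** Their covariance matrices have eigenvalues in $[1/\kappa,\kappa]$, and $\|\delta\|\le\kappa$.
- **(C3)** $\xi^0$ and $\xi^1$ have the same distribution.

Condition (C1) covers normal laws, invertible linear images of independent Laplace, logistic or uniform variables, and uniform laws on symmetric convex bodies. Condition (C2) is customary in sparse discriminant analysis. Adding (C3) gives Fisher's model without normality. The letters $c,C$ denote positive constants that depend only on $\kappa$ and $\gamma$.

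Put $I=[1/2+\gamma/2,\,1-\gamma/2]$. Call a law *regular* if it is the convolution of an even log-concave law with a nondegenerate centered normal law.

**Theorem 3.1.** *Let $\xi$ be regular, with covariance eigenvalues in $[1/\kappa,\kappa]$, and let $Q_\tau(w)$ be the $\tau$-quantile of $w^\top\xi$. For all $\tau\in I$ and all orthogonal unit vectors $w,v$,*
$$v^\top\nabla_w^2Q_\tau(w)\,v\ \ge\ c\,\big(\partial_\tau^2Q_\tau(w)\big)^3.$$
*If $\kappa\ge7$ and $\gamma\le1/6$, no smaller exponent can replace 3.*

Here $\partial_\tau^2Q_\tau=-f'(Q_\tau)/f(Q_\tau)^3\ge0$, where $f$ is the density of $w^\top\xi$. The Meyer–Reisner theorem says that the left side is nonnegative. Regularity only ensures that the derivatives exist, and the next result does not need it.

**Theorem 3.2.** *Assume (C1)–(C2) and let $1/p\le\varepsilon<1$. Suppose that $n_0\ge Cs\log p/\varepsilon^{7/3}$, and that either*

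- *$n_1\ge Cs\log p/\varepsilon^{7/3}$, or*
- *(C3) holds, Remark 1 is followed, and $n_1\ge Cs\log p/\varepsilon^{2}$.*

*Then, with probability at least $1-1/p$, the output of Algorithm 1 satisfies $R(\hat\phi)\le R^\star+\varepsilon$. The algorithm uses $O(ps\log p/\varepsilon^{13/3})$ arithmetic operations, comparisons and exponentials.*

Under (C1)–(C3), the excess risk is therefore at most
$$C\Big(\frac{s\log p}{n_1}\Big)^{1/2}+C\Big(\frac{s\log p}{n_0}\Big)^{3/7}$$
whenever this quantity is at least $1/p$. The remaining results show that both exponents are needed.

A statistical query algorithm (Feldman et al., 2017) sees no observations. It submits a class $y$ and a function $\psi:\mathbb R^p\to[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $P=\mathbb E\psi(X^y)$ up to an adversarial error $\max\{1/n,\sqrt{P(1-P)/n}\}$, which models a sample of size $n$. For low-degree polynomials as a model of efficient tests, see Kunisky et al. (2019).

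**Theorem 3.3.** *Let $\kappa\ge7$, $\gamma\le1/6$ and $\omega=1/2$. Let $\varepsilon\to0$ with $\varepsilon^{-7/3}\le s\le p^{1/3}$. There are a null model, a family of alternatives, all satisfying (C1)–(C3), and a number $R_\varnothing$ with the following properties.*

*(a) Under the null, every classifier has risk at least $R_\varnothing$. Under every alternative, $R^\star\le R_\varnothing-3\varepsilon$.*

*(b) For each fixed integer $a\ge1$ there is $c_a>0$ such that any algorithm making at most $p^a$ queries to $\mathrm{VSTAT}(c_as/\varepsilon^{7/3})$ fails as follows. For some alternative and some valid oracle, its output, linear or not, has $R(\hat\phi)>R^\star+\varepsilon$ with probability $1-o(1)$.*

*(c) If $n_0+n_1\le cs\log p/\varepsilon^{7/3}$, then uniformly over polynomials $F$ of the data with degree at most $s\varepsilon^{7/3}\log p$,*
$$|\mathbb E_{\rm alt}F-\mathbb E_{\rm null}F|\le o(1)\sqrt{\operatorname{Var}_{\rm null}F},$$
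*where the alternative is drawn uniformly.*

*(d) If (C3) is dropped, the models can be chosen to share one known majority distribution. Then (a)–(c) hold for some $\omega\in[1/3,2/3]$, with unrestricted access to the majority class and with the two sample bounds divided by $\log^{7/6}(1/\varepsilon)$.*

By (a), any learner with excess risk $\varepsilon$ gives a test of the null: estimate the risk of its output from $O(\varepsilon^{-2})$ further observations. Part (c) rules out tests of degree far above $\log p$ once $s\varepsilon^{7/3}\to\infty$. Its sample size matches Theorem 3.2 up to a constant. The obstacle is computational, as the last result shows.

**Proposition 3.4.** *Exhaustive search attains $R(\hat\phi)\le R^\star+\varepsilon$ with probability at least $1-1/p$ once $n_0,n_1\ge Cs\log p/\varepsilon^2$. In the setting of Theorem 3.3, no procedure attains this with probability $2/3$ in all models satisfying (C1)–(C3) if $n_1\le cs\log p/(\varepsilon^2\log(1/\varepsilon))$, however large $n_0$ is.*

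## 4 Conclusion and Limitations

Under (C1)–(C2), directional quantiles give a polynomial-time method that competes with the best sparse linear rule with error rates in $[\gamma,1/2-\gamma]$. Its sample exponent is $7/3$. When the shapes agree, the majority class can supply all the data needed beyond the exponent $2$.

The computational lower bounds concern two restricted models of computation and the range $\varepsilon^{-7/3}\le s\le p^{1/3}$. They leave open whether the exponent is $2$ for dense rules. We have not tracked the dependence on $\kappa$ and $\gamma$, and the method needs $s,\kappa,\gamma$ as inputs. Its constants were chosen for the proofs, and we report no numerical study. Skewed classes are not covered.

# Supplementary Material

## S1 Proof of Theorem 3.1

Marginals and sections of log-concave densities are log-concave. So are the distribution and survival functions of a log-concave density on the line. We also use the following standard facts (Lovász and Vempala, 2007; Kim and Samworth, 2016).

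- **(F1)** A centered log-concave density on $\mathbb R^2$ with covariance eigenvalues in $[1/K,K]$ is at most $Ce^{-c\|x\|}$, with constants depending only on $K$.
- **(F2)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$. It is at least $c/\sigma$ within distance $c\sigma$ of its mean.
- **(F3)** An even log-concave density $f$ is at least $2(1-\tau)f(0)$ at its $\tau$-quantile, for $\tau\ge1/2$. This holds because its hazard rate is nondecreasing.

Let $(U,V)$ be regular, so that its density $\rho(u,v)$ is a positive Schwartz function. Let $f$ be the density of $U$, let $\bar v(u)=\mathbb E(V\mid U=u)$, and let $q$ be the $\tau$-quantile of $U$.

**Lemma S1.1.** *Let $\tau\in I$ and let the covariance eigenvalues lie in $[1/K,K]$. With constants depending only on $K$ and $\gamma$:*

*(i) $q$ and $f(q)$ lie in $[c,C]$, and the density of $V$ given $U=q$ is at most $Ce^{-c|v|}$;*

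*(ii) $c|\partial_u\rho(q,v)|\le C\rho(q,v)-(v-\bar v(q))\,\partial_v\rho(q,v)$ for all $v$;*

*(iii) $|f'(q)|+|\bar v'(q)|\le C$.*

*Proof.* The bounds on $q$ follow from $f\le C$ and Chebyshev's inequality. Choose a constant $\eta_0>0$ such that $q+\eta_0$ lies below the $(1-\gamma/4)$-quantile. For $|u-q|\le\eta_0$, (F2) and (F3) give $f(u)\ge c$. By (F1), the conditional density of $V$ is then at most $Ce^{-c|v|}$. This proves (i).

These conditional laws have bounded means and variances in $[c,C]$. By (F2), $\rho(u,v)\ge c$ when $|v-\bar v(u)|\le c$. The convex set $\{\rho\ge c\}$ thus contains a vertical segment of constant length centered at $(q,\bar v(q))$. It also contains the points $(q\pm\eta_0,\bar v(q\pm\eta_0))$, which are at bounded distance. Hence it contains $(q\pm\eta,\bar v(q))$ for a constant $\eta>0$.

The tangent plane of $\log\rho$ at $(q,v)$ lies above $\log\rho$ at these two points. Therefore, at $(q,v)$,
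$$\mp\eta\,\partial_u\rho\le\rho\log(\rho/c)-(v-\bar v(q))\,\partial_v\rho .$$
Since $\rho\le C$, this gives (ii).

Finally, $f'(q)=\int\partial_u\rho\,dv$ and $f(q)\bar v'(q)=\int(v-\bar v(q))\,\partial_u\rho\,dv$. Multiply (ii) by $1$ or by $|v-\bar v(q)|$ and integrate by parts to obtain (iii). ∎

For regular $\xi$ with covariance eigenvalues in $[1/\kappa,\kappa]$ and $\tau\in I$, it follows that
$$c\|w\|\le Q_\tau(w)\le C\|w\|,\qquad 0\le\partial_\tau Q_\tau(w)\le C\|w\|,\qquad0\le\partial^2_\tau Q_\tau(w)\le C\|w\|.\tag{4}$$

The next proof matches equal masses, as in the proof of Busemann's theorem (Busemann, 1949). The new step is to keep the remainder and integrate it against a second weight.

**Lemma S1.2.** *Let $q>0$ and $\bar v(q)=0$, and put $a(v)=-\partial_u\rho(q,v)$. Then $\int v^2a\ge0$, and for every $b>0$,*
$$\int\frac{v^2}{v^2+b^2}\,a(v)\,dv\le\frac{C}{b^2}\int v^2a(v)\,dv,$$
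*where $C$ is an absolute constant.*

*Proof.* Let $g(v)=\rho(q,v)$ and $G(v)=\operatorname{sign}(v)\big(\int_0^vxg(x)\,dx\big)^{1/2}$. Since $\int xg=0$, the function $G$ is a smooth increasing diffeomorphism onto an interval symmetric about $0$. Put $S(v)=-G^{-1}(-G(v))$. Then $S$ is smooth and increasing, $S(0)=0$, and
$$vg(v)=S(v)S'(v)\,g(-S(v)).\tag{5}$$
The map $-S$ is an involution that preserves the measure $\nu(dv)=|v|g(v)\,dv$. In particular $\int|S|\,d\nu=\int|v|\,d\nu<\infty$.

Write $\vartheta=S(v)/v>0$ and $\Psi(x)=x-1-\log x\ge0$. The tangent plane of $\log\rho$ at $(q,v)$ lies above $\log\rho$ at $(-q,S(v))$. By evenness, $\rho(-q,S)=g(-S)$. Together with (5), this gives
$$E_0:=2qa+g'\cdot(S-v)+g\log(\vartheta S')\ge0.$$
Put $E=E_0+g\Psi(S')+g\Psi(\vartheta)$, so that $E\ge g\Psi(\vartheta)\ge0$.

Let $\chi$ be either $v^2$ or $v^2/(v^2+b^2)$. Integration by parts gives
$$2q\int\chi a=\int\chi E+\int g\,(\vartheta-1)(v\chi'-\chi).\tag{6}$$
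To justify this, note that the boundary term $\chi g(S-v)$ is at most $|v|$ times an integrable function in absolute value. It therefore vanishes along suitable sequences tending to $\pm\infty$. Along these sequences, $\int\chi E$ converges monotonically and the other integrals converge absolutely.

Let $r(x)=(x\chi'(x)-\chi(x))/x^2$. The last integral in (6) is $\int(|S|-|v|)\,r(|v|)\,d\nu$. By the involution, it equals
$$\frac12\int(|S|-|v|)\big(r(|v|)-r(|S|)\big)\,d\nu.\tag{7}$$
For $\chi=v^2$ we have $r=1$. Hence
$$2q\int v^2a=\int v^2E\ge0.\tag{8}$$

For the second weight, $r(x)=(b^2-x^2)/(x^2+b^2)^2$. Both $|r(x)|$ and $|xr'(x)|$ are at most $C/b^2$, so
$$|r(x)-r(x')|\le\frac{C}{b^2}\,\frac{|x-x'|}{\max(x,x')}\qquad(x,x'>0).$$
Since $(\vartheta-1)^2/\max(1,\vartheta)\le2\Psi(\vartheta)$, the quantity (7) is at most $Cb^{-2}\int v^2g\Psi(\vartheta)$. Also $\chi\le v^2/b^2$. Thus (6) gives $2q\int\chi a\le Cb^{-2}\int v^2E$, and (8) finishes the proof. ∎

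*Proof of Theorem 3.1.* Take $U=w^\top\xi$ and $V=v^\top\xi$. By homogeneity, $\nabla^2Q_\tau(w)w=0$. We may therefore replace $V$ by $V-(\bar v(q)/q)U$ without changing the second derivative. By Lemma S1.1(i) this shear is bounded, so the covariance eigenvalues stay in $[c,C]$. Now $\bar v(q)=0$.

Let $Q(t)$ be the $\tau$-quantile of $U+tV$. Differentiating $P(U+tV\le Q(t))=\tau$ twice gives
$$Q'(0)=0,\qquad f(q)Q''(0)=\int v^2a.$$
Also $-f'(q)=\int a$. Put $\beta(v)=b^2/(v^2+b^2)$ and note that $(v\beta)'\le\beta$. Lemma S1.1(ii) and integration by parts give $\int\beta a\le C\int\beta g\le Cb$. Adding Lemma S1.2, we obtain
$$-f'(q)\le Cb+Cb^{-2}Q''(0)\qquad\text{for all }b>0.$$
Optimizing over $b$ gives $Q''(0)\ge c(-f'(q))^3$. Since $f(q)\ge c$, this is the stated inequality.

For sharpness, take the density (14) below with $h=0$, and let $q=1+z$ for small $z>0$. Then $a(v)$ is a constant multiple of $\mathbb I(|v|<z)$. Hence $-f'(q)\asymp z$ and $Q''(0)\asymp z^3$. Both quantities are continuous near $q$, so convolution with a sufficiently narrow normal law preserves these orders. ∎

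## S2 Proof of Theorem 3.2

It suffices to compete with one fixed rule $\phi^\star$ from the benchmark class and then let its risk decrease to $R^\star$. It also suffices to treat regular $\xi^0,\xi^1$. Indeed, convolution with $N(0,\sigma^2I_p)$ changes the law of the finite sample, and the error rates of all classifiers, by amounts that vanish as $\sigma\to0$. The regular case with constants $2\kappa,\gamma/2$ therefore implies the general case.

Let $w^\star$ be the coefficient vector of $\phi^\star$, and let $\alpha_0,\alpha_1$ be its error rates. Then
$$\delta^\top w^\star=Q^0_{1-\alpha_0}(w^\star)+Q^1_{1-\alpha_1}(w^\star)>0.$$
Scale $w^\star$ so that $\delta^\top w^\star=1$. We follow the run with $\tau_y=\lfloor m(1-\alpha_y)\rfloor/m$. By (4),
$$\Phi(w^\star)\le0,\qquad c\le\|w^\star\|\le C.$$
For $C_1$ large, every window $[\tau_y-h,\tau_y+h]$ lies at least $\gamma/4$ inside $I$.

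**Lemma S2.1.** *Suppose the segment from $w$ to $w^\star$ lies in a shell $c\le\|\cdot\|\le C$. Suppose also that, for some $\zeta>0$,*
$$\Phi_h(w)\le\Phi_h\Big(\frac{w+w^\star}2\Big)+\zeta,\qquad\Phi(w)\ge\Phi(w^\star)+4\zeta.$$
*Then $\zeta\le Ch^2$ and $\|w-w^\star\|\le Ch^3/\zeta$.*

*Proof.* Let $A_y(x)$ be the average of $\partial_\tau^2Q^y_\tau(x)$ over the window of class $y$. For $x$ in the shell, Taylor's formula and (4) give
$$0\le\Phi_h(x)-\Phi(x)\le h^2\big(A_0(x)+A_1(x)\big)\le Ch^2.\tag{9}$$
Put $x_t=w+t(w^\star-w)$ and $Y(t)=\Phi_h(x_t)-\Phi_h(w)+4\zeta t$ for $t\in[0,1]$. By convexity,
$$\Phi(x_t)\le\Phi(w)-4\zeta t\le\Phi_h(w)-4\zeta t.$$
Hence
$$Y(t)\le\Phi_h(x_t)-\Phi(x_t).\tag{10}$$
The function $Y$ is convex, with $Y(0)=0$ and $Y_0:=Y(1/2)\ge\zeta$. So (9) and (10) give $\zeta\le Ch^2$. Moreover $Y$ and $Y'$ are positive on $[1/2,1]$.

Let $d$ be the distance from $w$ to the line spanned by $w^\star$. The component of $w^\star-w$ orthogonal to $x_t$ has length $d\|w^\star\|/\|x_t\|\ge cd$. Theorem 3.1, Jensen's inequality, (9) and (10) show that on $[1/2,1]$,
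$$Y''(t)\ge cd^2\big(A_0(x_t)^3+A_1(x_t)^3\big)\ge KY(t)^3,\qquad K=c'd^2h^{-6}.$$
Thus $Y'^2-KY^4/2$ is nondecreasing there, and $Y'^2\ge K(Y^4-Y_0^4)/2$. If $d>0$, it follows that
$$\frac12\le\int_{Y_0}^\infty\frac{dy}{\sqrt{K(y^4-Y_0^4)/2}}=\frac{C}{\sqrt K\,Y_0}.$$
Hence $d\le Ch^3/\zeta$.

It remains to control the component along $w^\star$. The quadratic term in (2) gives $Y''\ge2(\delta^\top(w-w^\star))^2$. Therefore
$$\tfrac12\big(\delta^\top(w-w^\star)\big)^2\le Y(1)-2Y_0+Y(0)\le Ch^2.$$
Write $w-w^\star=bw^\star+u$ with $u\perp w^\star$, so that $\|u\|=d$. Since $\delta^\top w^\star=1$, we get $|b|\le Ch+\kappa d$. Finally, $h\le Ch^3/\zeta$ because $\zeta\le Ch^2$. ∎

**Lemma S2.2.** *Fix one class and one stage. Write $\hat g$ for (3), and let $L(w)=\mathbb E\,w^\top\hat g(w)$.*

*(i) $L$ is convex with subgradient $\mathbb E\hat g(w)$, and $c\|w\|\le L(w)\le C\|w\|$. It differs from the window average of $Q_\tau(w)$ by at most $C\|w\|/m$.*

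*(ii) $L(w+\Delta)-L(w)-\Delta^\top\mathbb E\hat g(w)\le C\min\{\|\Delta\|,\ \|\Delta\|^2/(h\|w+\Delta\|)\}$.*

*(iii) Each coordinate $\eta$ of $\hat g(w)-\mathbb E\hat g(w)$ satisfies $\mathbb Ee^{\lambda\eta}\le e^{C\lambda^2/k}$ for $|\lambda|\le c$.*

*Proof.* Since (3) is translation invariant, take $X=\xi$.

(i) Let $\beta_i$ be the density of the $i$th order statistic $U_{(i)}$ of $m$ uniform variables. Put $o_i(w)=\mathbb E\,w^\top X_{[i]}$, so that $L$ is the average of the $o_i$ over the window. By evenness,
$$o_i(w)=\int_{1/2}^1\big(\beta_i(\sigma)-\beta_i(1-\sigma)\big)Q_\sigma(w)\,d\sigma.\tag{11}$$
The weight is nonnegative because $i\ge(m+1)/2$. Hence $o_i$ is convex.

At $w\ne0$ there are almost surely no ties, so dominated convergence gives $\nabla o_i(w)=\mathbb EX_{[i]}$. At $w=0$ we have $\mathbb E\hat g=0$, which is a subgradient because $L\ge0$.

Let $F_w$ be the distribution function of $w^\top\xi$. As in van Zwet (1964), Jensen's inequality gives
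$$\log F_w(o_i(w))\ge\mathbb E\log U_{(i)}=-\sum_{l=i}^m\frac1l\ge\log\frac{i-1}m.$$
The same argument for $1-F_w$ gives $F_w(o_i(w))\le i/m$. Hence $Q_{(i-1)/m}\le o_i\le Q_{i/m}$, and (4) finishes (i).

(ii) The first bound holds because $L$ is a norm bounded by $C\|\cdot\|$. It implies the second bound when $\|\Delta\|\ge\|w+\Delta\|/2$.

Otherwise the segment from $w$ to $w+\Delta$ stays at distance at least $\|w+\Delta\|/2$ from the origin. Since $\sum_{i=1}^m\beta_i=m$, the weights in (11) average to at most $1/(2h)$. Also $\int_{1/2}^1Q_\sigma(w)\,d\sigma=\mathbb E|w^\top\xi|/2$. So $\mathbb E|w^\top\xi|/(4h)-L(w)$ is convex, and it suffices to bound the Hessian of $\mathbb E|w^\top\xi|$. At a unit vector, its value in an orthogonal unit direction is $2\int v^2\rho(0,v)\,dv$, which is at most $C$ by (F1). By homogeneity, the Hessian has norm at most $C/\|w\|$ in general.

(iii) For $w=0$ the claim concerns ordinary averages of subexponential variables and is standard. So let $\|w\|=1$, fix a coordinate $l$, and put $M(\sigma)=\mathbb E(\xi_l\mid w^\top\xi=Q_\sigma(w))$. Decompose the $l$th basis vector along $w$ and orthogonally to $w$. Lemma S1.1 shows that $M$ is bounded and $C$-Lipschitz on $I$. It also shows that the conditional laws of $\xi_l$ have uniformly exponential tails there.

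Let $U_{(i)}=F_w(w^\top X_{[i]})$ and $D=\max_i|U_{(i)}-i/m|$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $P(D>x)\le2e^{-2mx^2}$. Given the scores, the $X_{[i]}$ are independent, and their $l$th coordinates have means $M(U_{(i)})$.

On $\{D\le\gamma/4\}$, the window average in (3) is therefore a sum of three terms:

- the average of the constants $M(i/m)$;
- a term of size at most $CD$;
- an average of $2k$ conditionally independent, centered, uniformly subexponential variables.

The complementary event has probability at most $2e^{-cm}$. On it, bound the average by $\max_i|\xi_{il}|$ and use the Cauchy–Schwarz inequality. The batch mean is an ordinary average of $m\ge k$ subexponential variables. Altogether $\mathbb E\eta^4\le C/k^2$ and $\mathbb Ee^{c|\eta|}\le C$. For small $|\lambda|$, we conclude that
$$\mathbb Ee^{\lambda\eta}\le1+\lambda^2\,\mathbb E\big(\eta^2e^{|\lambda\eta|}\big)\le1+C\lambda^2/k.\qquad∎$$

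Hard thresholding does not increase the $\ell_1$ norm. So all the balls $\mathcal B=\{\|w-z\|_1\le B\}$ used by the algorithm lie in $\{\|w\|_1\le2C_2\sqrt s\}$. Until the final paragraph we condition on the event
$$\|\hat\delta-\delta\|_\infty\le1/(2mC_2\sqrt s).\tag{12}$$
On this event, $|(\hat\delta-\delta)^\top w|\le1/m$ on all these balls.

Let $L^0,L^1$ be the functions of Lemma S2.2 for the two classes. Under (C3), majority batches produce the same $L^1$. The bracket in Step 2 is an unbiased subgradient of the convex function
$$\hat\Phi(w)=L^0(w)+L^1(w)+(\hat\delta^\top w)^2-3\hat\delta^\top w+1.$$
For large $C_1$ and $\|w\|_1\le2C_2\sqrt s$, we have
$$|\hat\Phi(w)-\Phi_h(w)|\le C(1+\|w\|)/m,\qquad\hat\Phi(w)\le\tfrac12\ \Longrightarrow\ c\le\|w\|\le C.\tag{13}$$
For the implication, note that $t^2-3t+1\ge-5/4$, which bounds $L^0+L^1$ and hence $\|w\|$. Also, $t^2-3t+1\le1/2$ forces $t\ge1/6$, so $\kappa\|w\|\ge1/6-1/m$. By (9) and (13), $\hat\Phi(w^\star)\le1/8$ for large $C_1$ and $C_2$.

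**Lemma S2.3.** *Suppose a stage starts with $w^\star\in\mathcal B$. If $C_3$, and then $C_4$, is large enough, then $\hat\Phi(\bar w)\le\min_{\mathcal B}\hat\Phi+1/m$ with conditional probability at least $1-1/((J+3)p)$.*

*Proof.* Let $a_1,\dots,a_{2p}$ be the signed basis vectors. Write $\langle g,\pi\rangle=\sum_i\pi_ia_i^\top g$. Let $g_t$ be the bracket at step $t$, with conditional mean $\bar g_t$ and noise $\eta_t=g_t-\bar g_t$. Then $w_t=z+B\sum_i\pi^t_ia_i$, where $\pi^1$ is uniform and $\pi^{t+1}_i\propto\pi^t_i\exp(-\lambda a_i^\top g_t)$.

Let $u=z+B\sum_i\pi^\circ_ia_i$ minimize $\hat\Phi$ on $\mathcal B$. Put
$$K_t=\mathrm{KL}(\pi^\circ\|\pi^t),\qquad K'_t=\mathrm{KL}(\pi^{t+1}\|\pi^t),\qquad \Gamma_t=\hat\Phi(w_{t+1})-\hat\Phi(u)\ge0.$$
The update gives the identity
$$(\lambda/B)\,g_t^\top(w_{t+1}-u)=K_t-K_{t+1}-K'_t.$$

With $\Delta=w_{t+1}-w_t$, we claim that
$$\hat\Phi(w_{t+1})-\hat\Phi(w_t)-\bar g_t^\top\Delta\le(C/h)\|\Delta\|_1^2+\Gamma_t/2.$$
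The quadratic part of $\hat\Phi$ contributes at most $C\|\Delta\|_1^2$. If $\hat\Phi(w_{t+1})\le1/2$, use (13) and the second bound of Lemma S2.2(ii). Otherwise $\Gamma_t\ge3/8$, and we use the first bound together with $C\|\Delta\|\le1/8+C'\|\Delta\|^2$. This proves the claim.

Pinsker's inequality gives $\|\Delta\|_1^2\le2B^2K'_t$. Combine the last two displays with the convexity bound $\hat\Phi(w_t)-\hat\Phi(u)\le\bar g_t^\top(w_t-u)$. For $C_3$ large, we obtain
$$\frac{\lambda\Gamma_t}{2B}\le K_t-K_{t+1}-\frac{K'_t}2+\lambda\langle\eta_t,\pi^\circ-\pi^{t+1}\rangle\le K_t-K_{t+1}+W_t,$$
where
$$W_t=\lambda\langle\eta_t,\pi^\circ\rangle+\tfrac12\log\sum_i\pi^t_ie^{-2\lambda a_i^\top\eta_t}.$$
The second inequality is the Gibbs variational principle.

Since $j\le J$, we have $h\le B$ and hence $\lambda\le1/C_3$. The Cauchy–Schwarz and Jensen inequalities, with Lemma S2.2(iii), give $\mathbb E(e^{W_t}\mid\text{past})\le e^{C\lambda^2/k}$. Thus $\sum_tW_t\le CT\lambda^2/k+x$ with probability at least $1-e^{-x}$.

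Take $x=\log((J+3)p)$, which is $O(\log p)$ because $\varepsilon\ge1/p$. Summing over $t$, and using $K_1\le\log(2p)$ and $h/k=1/m$, gives
$$\hat\Phi(\bar w)-\hat\Phi(u)\le\frac{2C_3B^2(\log(2p)+x)}{hT}+\frac{2C}{C_3m}\le\frac1m.\qquad∎$$

*Proof of Theorem 3.2.* Suppose that a stage starts with $w^\star\in\mathcal B$ and that the conclusion of Lemma S2.3 holds. Then $\hat\Phi\le1/2$ on the segment from $\bar w$ to $w^\star$. By (13), this segment lies in a fixed shell, and
$$\Phi_h(\bar w)\le\Phi_h\Big(\frac{\bar w+w^\star}2\Big)+\zeta,\qquad\zeta=C_0/m.$$
Here $C_0$ depends only on $\kappa$ and $\gamma$. We take it larger than the constant in Lemma S2.1.

Call the stage successful if $\Phi(\bar w)\le4\zeta$. If it is not, Lemma S2.1 gives $h^2>1/m$ and $\|\bar w-w^\star\|\le mh^3=8^{-j}$. The next center $z$ is a nearest $s$-sparse vector to $\bar w$. Hence
$$\|z-w^\star\|_1\le\sqrt{2s}\,\|z-w^\star\|\le2\sqrt{2s}\,8^{-j}.$$
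For $C_2$ large, $w^\star$ therefore lies in the next ball, and it also lies in the first ball. At stage $J$ we have $h^2=1/m$. So some stage is successful.

For that stage, $N(\bar w)\le\delta^\top\bar w+4\zeta$ and $\|\bar w\|\ge c$. Use the threshold $\bar w^\top\mu_0+Q^0_{\tau_0}(\bar w)$. The class-0 error is $1-\tau_0\le\alpha_0+1/m$. By (F2), the class-1 error is at most
$$P\big(\bar w^\top\xi^1\le-Q^1_{\tau_1}(\bar w)+4\zeta\big)\le\alpha_1+C/m.$$

For $C_4$ large, Bernstein's inequality shows that (12) fails with probability at most $1/((J+3)p)$. At most $m^2(J+1)$ directions are recorded. By the DKW inequality, all their validation errors, at all thresholds, are accurate to $1/m$, except on an event of the same probability. So with probability at least $1-1/p$,
$$R(\hat\phi)\le R(\phi^\star)+C/m\le R(\phi^\star)+\varepsilon.$$
Stage $j$ uses $2mT=O(32^{-j}sm^{7/3}\log p)$ observations. Summing over $j$ and adding Step 1 gives the stated sample sizes. Each of the at most $m^2$ runs costs $O(p)$ operations per observation, and validation costs no more in total. ∎

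## S3 Proofs of Theorem 3.3 and Proposition 3.4

We plant a planar density along a hidden sparse direction, following the method of Diakonikolas et al. (2017). For $0\le h\le1/8$, let $(U,V)$ have density proportional to
$$H(u,v)=2-\max\Big\{|v|,\ |u|-1,\ \Big|\frac u2+\frac v4\Big|+h-\frac12\Big\}\quad\text{on }[-2,2]\times[-1,1].\tag{14}$$
The function $H$ is even and concave, with values in $[1,2]$. The density is within a factor 2 of the uniform density, so its covariance eigenvalues lie in $[1/6,8/3]$.

**Lemma S3.1.** *We have $\mathbb E\,\bar v(U)^2\le Ch^7$. For $0\le\beta\le1/2$, the probability $P(U+\beta V>1)$ lies in $[1/6,1/3]$ and is at most $P(U>1)-\beta h^3/180$.*

*Proof.* Without the third term in the maximum, $H$ is even in $v$. That term lowers $H$ by at most $h$. It does so only on the triangle with vertices $(1-2h,0)$, $(1+4h,4h)$, $(1+4h/3,-4h/3)$ and on its reflection through the origin. Thus $|\bar v|\le Ch^3$, and $\bar v$ vanishes outside a set of length $12h$. This proves the first claim.

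The two tails $\{\pm(u+\beta v)>1\}$ have equal probability and area 2 each, while the middle region has area 4. Since $1\le H\le2$, each tail has probability in $[1/6,1/3]$.

Tilting the line $u=1$ adds the wedge $\{(1-\sigma x,x)\}$ to the upper tail and removes the wedge $\{(1+\sigma x,-x)\}$, where $0<\sigma<\beta$ and $0<x<1$. On these wedges, $H$ equals, respectively,
$$2-x-\big(h-(\tfrac34+\tfrac\sigma2)x\big)_+\qquad\text{and}\qquad2-x-\big(h-(\tfrac54-\tfrac\sigma2)x\big)_+.$$
The area element is $x\,d\sigma\,dx$. So the integral of $H$ over the upper tail decreases by
$$\frac{h^3}6\int_0^\beta\Big[\big(\tfrac34+\tfrac\sigma2\big)^{-2}-\big(\tfrac54-\tfrac\sigma2\big)^{-2}\Big]d\sigma.$$
This is concave in $\beta$ and equals $2h^3/45$ at $\beta=1/2$. It is therefore at least $4\beta h^3/45$. Divide by $\int H\le16$. ∎

Let $d=s-1$. For a $d$-subset $\mathcal A$ of $\{2,\dots,p\}$, let $v_{\mathcal A}$ be its indicator vector divided by $\sqrt d$. Let $\mathcal A,\mathcal A'$ be independent uniform $d$-subsets. A fixed set of size $l$ lies in $\mathcal A'$ with probability at most $(d/(p-1))^l$. Hence, for $0\le\theta\le\frac16\log p$,
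$$\mathbb Ee^{\theta|\mathcal A\cap\mathcal A'|}\le\Big(1+\frac{e^\theta d}{p-1}\Big)^d\le\exp\Big(\frac{p^{5/6}}{p-1}\Big)=1+o(1).\tag{15}$$

*Proof of Theorem 3.3.* Take $h^3=1080\,\varepsilon$ and $\mu_1=-\mu_0=e_1$. Under alternative $\mathcal A$, the pair $(\xi_1,v_{\mathcal A}^\top\xi)$ has the law of $(U,V)$, and the orthogonal component is an independent standard normal vector. Under the null, $\xi_1$ has the law of $U$, and the other coordinates are independent standard normal. All these models satisfy (C1)–(C3).

(a) Under the null, only the first coordinate is informative, and its density $f$ is even and unimodal. So $\mathbb I(x_1>0)$ is a Bayes rule, with risk $R_\varnothing=P(U>1)$. Under alternative $\mathcal A$, apply Lemma S3.1 to the $s$-sparse rule $\mathbb I(x_1+v_{\mathcal A}^\top x/2>0)$.

For (b) and (c), let $\Lambda_{\mathcal A}$ be the likelihood ratio of one observation. The density of $V$ given $U$ is at most 1 and is supported on $[-1,1]$, so $\Lambda_{\mathcal A}\le5$. Expand it in orthonormal Hermite polynomials:
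$$\Lambda_{\mathcal A}=\sum_{l\ge0}b_l(\xi_1)\,\mathrm{He}_l(v_{\mathcal A}^\top\xi),\qquad b_0=1,\quad b_1=\bar v.$$
Put $A_l=\mathbb E\,b_l(U)^2$. Then $\sum_lA_l\le5$, and $A_1\le C\varepsilon^{7/3}$ by Lemma S3.1. With $r=|\mathcal A\cap\mathcal A'|/d$,
$$0\le\mathbb E_{\rm null}\Lambda_{\mathcal A}\Lambda_{\mathcal A'}-1=\sum_{l\ge1}A_lr^l\le A_1r+5r^2.\tag{16}$$

(b) Choose a prime $q\in[\sqrt p,2\sqrt p]$ and put $l=2a+4$. Consider the graphs of the polynomials of degree less than $l$ over $\mathbb F_q$, restricted to $d$ fixed points. For small $\varepsilon$ we have $l\le d\le q$ and $dq\le p-1$. These graphs therefore give $q^l\ge p^{a+2}$ supports with pairwise intersections smaller than $l$.

Let $n=c_as/\varepsilon^{7/3}$, so that $n\le p$. For two distinct supports in this family, (16) is at most $Cl^2\varepsilon^{7/3}/s$, because $1/s\le\varepsilon^{7/3}$. This is at most $1/(4n)$ for small $c_a$.

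Fix a query $\psi$, with mean $P_\varnothing$ under the null and $P_{\mathcal A}$ under alternative $\mathcal A$. Call $\mathcal A$ exposed if $P_\varnothing$ is not a valid answer under $\mathcal A$. In that case $\Delta=|P_{\mathcal A}-P_\varnothing|$ is positive, and
$$\operatorname{Var}_{\rm null}\psi\le P_\varnothing(1-P_\varnothing)\le P_{\mathcal A}(1-P_{\mathcal A})+\Delta\le2n\Delta^2.$$
Suppose $M$ supports are exposed. Apply the Cauchy–Schwarz inequality to $\psi-P_\varnothing$ and $\sum\pm(\Lambda_{\mathcal A}-1)$, where the sum runs over exposed supports with the signs of $P_{\mathcal A}-P_\varnothing$. This gives
$$\frac{M^2}{2n}\le5M+\frac{M^2}{4n},$$
so $M\le20n$.

Fix the algorithm's random bits and answer every query with its null mean. Append two queries for the error rates of the output. At most $20p(p^a+2)$ supports are ever exposed, which is a vanishing fraction of the family. For every other support all answers are valid, and
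$$R(\hat\phi)\ge R_\varnothing-n^{-1/2}\ge R_\varnothing-\varepsilon>R^\star+\varepsilon.$$
Averaging over the random bits yields one support on which this happens with probability $1-o(1)$. The oracle is the one that returns the null mean whenever it is valid.

(c) Let $n=n_0+n_1$ and $D=s\varepsilon^{7/3}\log p$. Consider the functions that are polynomials of degree at most $D$ in coordinates $2,\dots,p$ of the data, with square-integrable coefficients depending on the first coordinates. This space contains $F$. The projection of the averaged likelihood ratio onto it has squared norm
$$\mathbb E_{\mathcal A,\mathcal A'}\sum_{l_1+\dots+l_n\le D}\ \prod_{i=1}^nA_{l_i}r^{l_i}.$$
At most $D/2$ of the indices $l_i$ exceed 1. Also $1/j!\le D^j/(2j)!$ for $2j\le D$. So the inner sum is at most
$$e^{nA_1r}\sum_{j\le D/2}\frac{(5nr^2)^j}{j!}\le\exp\big(r(nA_1+\sqrt{5nD})\big).$$
For small $c$ we have $(nA_1+\sqrt{5nD})/d\le\frac16\log p$. By (15), the squared norm is $1+o(1)$. Its constant component contributes 1, so the Cauchy–Schwarz inequality proves (c).

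(d) Let $U_0$ be uniform on $[-2,2]$, let $Z$ be an independent standard normal variable, and put $\beta=(16\log(1/\varepsilon))^{-1/2}$. Then $P(|\beta Z|>1/2)\le2\varepsilon^2$. Conditioning on the complementary event gives
$$\big|P(U_0+\beta Z>1+t)-(1-t)/4\big|\le2\varepsilon^2\qquad(0\le t\le1/2).\tag{17}$$
In all models, let $\xi^0$ have first coordinate $U_0$ and independent standard normal remaining coordinates. Keep the minority laws above, now with $h^3=2160\,\varepsilon/\beta$.

Choose $\omega$ so that $(1-\omega)/4=\omega f(1)$. Since $f(1)\in[1/8,1/2]$, we have $\omega\in[1/3,2/3]$. By unimodality of $f$, the rule $\mathbb I(x_1>0)$ is again Bayes under the null. Under alternative $\mathcal A$, the rule $\mathbb I(x_1+\beta v_{\mathcal A}^\top x>0)$ lowers the minority error by at least $12\varepsilon$, by Lemma S3.1. It changes the majority error by at most $2\varepsilon^2$, by (17). This gives (a).

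Majority observations now have likelihood ratio 1. The proofs of (b) and (c) therefore apply to the minority class alone, with $A_1\le C\varepsilon^{7/3}\log^{7/6}(1/\varepsilon)$. ∎

*Proof of Proposition 3.4.* The $s$-sparse linear rules have VC dimension $O(s\log p)$. The first claim follows by minimizing the empirical risk and applying uniform convergence within each class.

For the second claim, give both classes the shape of $\xi^0$ in part (d). Let $\mu_0=-e_1$ and $\mu_1=e_1+bv_{\mathcal A}$, where $b=32\varepsilon/\beta$ under alternative $\mathcal A$ and $b=0$ under the null. The null Bayes risk is $1/4$. By (17), under the alternative the rule $\mathbb I(x_1+\beta v_{\mathcal A}^\top x>16\varepsilon)$ has both error rates within $2\varepsilon^2$ of $1/4-4\varepsilon$.

A successful learner, followed by risk estimation on $C/\varepsilon^2$ further observations per class, would thus distinguish the null from the alternatives with constant advantage. With $n=n_1+C/\varepsilon^2$ minority observations, the averaged likelihood ratio has second moment $\mathbb E\exp(nb^2r)$, whatever the value of $n_0$. For small $c$ and $\varepsilon$ we have $nb^2/d\le\frac16\log p$. By (15), the second moment is $1+o(1)$. The total variation distance therefore vanishes, which is a contradiction. ∎

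## S4 Proof of Proposition 2.1

Let $\varphi$ be the standard normal density. For almost every $u$, define
$$\psi(u)=\ell_0'(a+b(u-1))+\ell_1'(a+b(u+1)).$$
Point evaluation is not integration against a locally integrable function. So there is an odd, smooth, compactly supported $g_1$ with $g_1(1)\ne0$ and $\int g_1\psi\varphi=0$. Take another odd, smooth, compactly supported $g_2$ with $\int vg_2\varphi\ne0$. For small $\eta>0$, the density
$$\varphi(u)\varphi(v)\big(1+\eta g_1(u)g_2(v)\big)$$
is even and log-concave. Let $\xi^0$ and $\xi^1$ be distributed as $(U,V)$ with this density.

The marginal of $U$ is still standard normal. At the given score, the derivatives of (1) in the intercept and in the first coefficient therefore still vanish. The derivative in the second coefficient is $\mathbb E\,\psi(U)V=0$. By convexity, the score still minimizes (1).

Its best threshold has balanced risk $P(U>1)$. The rule $\mathbb I(x_1+tx_2>0)$ has balanced risk $P(U+tV>1)$, whose derivative at $t=0$ is
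$$\eta\,\varphi(1)\,g_1(1)\int vg_2\varphi\ne0.$$
A small $t$ of the appropriate sign gives a strictly smaller risk. ∎
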